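# Doubly Exponential Growth of Deterministic MDPs under Limited Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic black-box checking learns a deterministic Markov decision process (MDP) that is equivalent to the system under test. Experiments have shown that hiding outputs can make this model smaller. We ask how much larger it can become, provided that it stays finite. The answer is doubly exponential. We construct deterministic MDPs with $n$ states, two inputs and only fair coins, in which hiding one atomic proposition leaves a finite minimal model with $2^{2^{\Omega(n)}}$ states. An optimal strategy for one fixed safety formula then needs doubly exponential memory as well. Conversely, for arbitrary real probabilities, a finite minimal model is at most doubly exponential in the number of states that share an output. The construction also gives doubly exponential lower bounds for the determinization of weighted automata over the rationals and for the number of causal states of a hidden Markov chain.

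## 1 Introduction

A tester of an embedded system usually records only some of its signals. The choice of signals determines which model a learning-based testing method has to find, and therefore how much work it has to do.

*Black-box checking* [2] combines automata learning with model checking. Shijubo, Waga and Suenaga [1] extended it to stochastic systems. Their method, *ProbBBC*, learns a *deterministic MDP*, in which the inputs and outputs seen so far identify the current state. It synthesizes a strategy on this model and tracks the model's state while running the strategy on the system. Its convergence theorem assumes that the system is a finite deterministic MDP.

One of their experiments suppresses some outputs of a slot machine. The learned model shrinks from about 160 states to about 50, because states that differed only in the suppressed outputs merge. For a Mealy machine, hiding outputs can never enlarge the minimal model. For an MDP it can, since the observer must now keep a probability distribution over states. It is classical that infinitely many such distributions may be needed [4], in which case the convergence theorem no longer applies. We consider the case where it still does.

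> Suppose that a deterministic MDP, after some outputs are hidden, is still equivalent to a finite deterministic MDP. How many states can the latter need?

**Example 1.1 (Hiding that helps).** Suppose that the relabeled MDP is itself deterministic. States that were equivalent before hiding remain equivalent, so the minimal model does not grow.

**Example 1.2 (Hiding that hurts).** There is a fully observable MDP with 14 states whose minimal deterministic model, after hiding, is finite and has at least $2^{128}$ states. This is Theorem 4.2 with $k=12$ and $\ell=3$.

The subset construction suggests a singly exponential answer. The second exponential arises because one hidden state can collect probability on exponentially many occasions, and the observer must remember the total. Example 1.2 makes the totals distinct by using transition probabilities of high precision.

With fair coins we obtain distinct totals by conditioning. Multiplying all weights but one by an integer $c$ has the effect, after normalization, of dividing the remaining weight by $c$. A small MDP can therefore add the reciprocals of exponentially many primes. The main difficulty is to do this with linearly many states while keeping the set of distributions finite under *every* sequence of observations.

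**Summary of the contributions.**

- We show that hiding one proposition can cause doubly exponential growth of both the minimal model and the memory of an optimal strategy, with fixed alphabets and fair coins (Theorem 4.1).
- We give a family in which doubly exponential growth occurs for almost all transition probabilities (Theorem 4.2).
- We prove a doubly exponential upper bound for all real transition probabilities (Theorem 4.3).

**Outline.** Section 2 discusses related work and Section 3 fixes notation. Section 4 states and proves the bounds. Section 5 derives their consequences, and Section 6 concludes.

## 2 Related Work

Table 1 compares our result with related size bounds.

| Object built from a model of size $n$ | Weights | Worst-case size, when finite |
|---|---|---|
| Mealy machine after hiding | none | $n$ |
| DFA for an NFA | Boolean | $2^n$ |
| Irreducible matrix semigroup [12] | rational | $2^{\Theta(n^2)}$ |
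| Matrix semigroup [10] | rational | at most $2^{2^{O(n^2\log n)}}$ |
| **Deterministic MDP after hiding (this paper)** | real probabilities | between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n^2\log n)}}$ |

*Table 1. The last two rows are for fixed alphabets. Our lower bound uses only the probabilities $0$, $1/2$ and $1$.*

Tappler et al. [3] describe the minimal deterministic MDP of a behavior and give the learning algorithm used in ProbBBC. For stationary processes without inputs, the corresponding states are called *causal states* [5]. Baltieri and Virgo [14] treat the passage to distributions over states as a form of determinization. Bork et al. [6] note that an acyclic partially observable MDP has a finite belief MDP, which may be exponentially large.

An MDP with hidden outputs is a weighted automaton. Bell and Smertnig [7] proved that determinizability of weighted automata over the rationals is decidable, by computing an invariant called the linear hull. Benalioua, Lhote and Reynier [8] compute this invariant in doubly exponential time. Jecker, Mazowiecki and Purser [9] decide determinizability in polynomial space for polynomially ambiguous automata. The earlier size lower bounds known to us are singly exponential, that is, of the form $2^{\mathrm{poly}(n)}$. Corollary 5.1 shows that the deterministic automaton itself can be doubly exponential.

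Two ingredients of our proofs come from work on matrix semigroups.

- Weber and Seidl [11] showed that finite monoids of nonnegative integer matrices can require products of exponential length. The counters in our lower bounds rely on the same phenomenon.
- Our upper bound follows the induction on rank, using exterior powers, of Bumpus et al. [10], which builds on Hrushovski et al. [13].

The theorem of [10] does not apply directly. Our entries are real, and only one normalized orbit is finite, while the matrix semigroup is usually infinite. Indeed, no upper bound in terms of dimension holds for signed real matrices: a rotation of the plane by $\pi/N$ has an orbit of $N$ lines. Lemma 4.6 uses nonnegativity to exclude such behavior.

## 3 Preliminaries

### 3.1 MDPs and hiding

**Definition 3.1 (MDP).** An MDP is a tuple $\mathcal M=(Q,\Sigma^{\rm in},\Sigma^{\rm out},q_0,\Delta,L)$. Here $Q$, $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$ are finite sets of states, inputs and outputs, and $q_0$ is the initial state. Each $\Delta(q,a)$ is a distribution on $Q$, and $L\colon Q\to\Sigma^{\rm out}$ is the labeling. The MDP is *deterministic* if distinct states in the support of any $\Delta(q,a)$ have distinct labels.

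A *trace* is a sequence $\sigma=o_0a_1o_1\cdots a_jo_j$ of alternating outputs and inputs. We write $\mathcal M(\sigma)$ for the probability of its outputs when its inputs are supplied. Two MDPs are *equivalent* if they assign the same probability to every trace. An MDP is *determinizable* if it is equivalent to a finite deterministic MDP. In that case, $\mathrm{size}(\mathcal M)$ is the least number of states of such an MDP.

**Definition 3.2 (Hiding).** *Hiding* replaces $L$ by its composition with a map on outputs. When outputs are sets of atomic propositions, hiding a proposition deletes it from every label.

A *strategy* chooses inputs from the trace observed so far. A *finite-memory deterministic strategy* is a finite automaton that reads the outputs and whose state determines the next input. The formula $\Box\neg\mathit{bad}$ says that the proposition $\mathit{bad}$ never holds. A strategy is *optimal* if it maximizes the satisfaction probability.

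### 3.2 Residuals

For a trace $\sigma$ with $\mathcal M(\sigma)>0$, its *residual* is the function

$$f_\sigma(w)=\mathcal M(\sigma w)/\mathcal M(\sigma),\qquad w\in(\Sigma^{\rm in}\times\Sigma^{\rm out})^*.$$

Let $X_o$ be the set of residuals of traces ending in the output $o$. Every residual equals $1$ at the empty word, so distinct residuals are never proportional.

Let $f_q(w)$ be the probability of the outputs of $w$, given its inputs, when starting in state $q$. Then $f_\sigma=\sum_q x(q)f_q$, where the *belief* $x$ is the conditional distribution of the state after $\sigma$.

The following Myhill–Nerode characterization is standard; see [3].

**Lemma 3.3.** *$\mathcal M$ is determinizable if and only if all sets $X_o$ are finite. In that case $\mathrm{size}(\mathcal M)=\sum_o|X_o|$.*

*Proof.* In a deterministic MDP, a trace of positive probability leads to a unique state. That state determines the last output and the residual, which gives the lower bound.

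Conversely, take as states the pairs $(o,f)$ with $f\in X_o$. On input $a$, the pair $(o,f_\sigma)$ moves to $(o',f_{\sigma ao'})$ with probability $f_\sigma(ao')$. This transition depends only on $f_\sigma$, and it defines an equivalent deterministic MDP. ∎

## 4 The cost of hiding outputs

### 4.1 Overview of the bounds

Let $F_0=F_1=1$ and $F_h=F_{h-1}+F_{h-2}$, so that $2^{\lfloor h/2\rfloor}\le F_h\le2^h$.

**Theorem 4.1 (One hidden proposition).** *For every $h\ge1$ there is a deterministic MDP with $672h+562$ states, two inputs, four atomic propositions and transition probabilities in $\{0,\frac12,1\}$, with the following property. Hiding one proposition yields a determinizable MDP $\mathcal M_h$ such that:*

1. *$\mathrm{size}(\mathcal M_h)\ge2^{F_h}$;*
2. *every finite-memory deterministic strategy that is optimal for $\Box\neg\mathit{bad}$ on $\mathcal M_h$ has at least $2^{F_h-1}$ states.*

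The other two theorems separate two parameters of the MDP after hiding: the number $\ell$ of outputs, and a bound $k$ on the number of states that share an output.

**Theorem 4.2 (Almost all probabilities).** *For all $k\ge5$ and $\ell\ge3$ there is a fully observable transition graph with $k(\ell-2)+2$ states and $k-1$ inputs, together with a hiding that leaves $\ell$ outputs, each shared by at most $k$ states. The resulting MDP is determinizable for all transition probabilities on this graph. For almost all of them, its size is at least $2^{(\ell-2)2^{k-5}}$.*

**Theorem 4.3 (Upper bound).** *Let $\mathcal M$ be a determinizable MDP with real transition probabilities and $\ell$ outputs, each shared by at most $k$ states. Put $T=(4^kk!)^k$. Every state of its minimal deterministic MDP is reached by a trace of fewer than $\ell T$ steps. Consequently,*

$$\mathrm{size}(\mathcal M)\le(\ell\,|\Sigma^{\rm in}|)^{\ell T}.$$

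We prove Theorem 4.2 first, because it introduces the counter in its simplest form.

### 4.2 A lower bound for almost all probabilities

*Proof of Theorem 4.2.* Put $h=k-4$. There are $\ell-2$ *stages* and two sinks, $\mathit{yes}$ and $\mathit{no}$. Each stage has $k$ states: *cups* $0,\dots,h$, and the states $\mathit{reserve}$, $\mathit{kept}$ and $\mathit{lost}$. The initial state is cup $h$ of the first stage. The inputs act as follows, and leave states not mentioned unchanged.

- $\mathsf{pour}_i$, for $1\le i\le h$, moves from cup $i$ to a random lower cup. For $i=h$, it may also move to $\mathit{reserve}$. Each stage and cup has its own distribution.
- $\mathsf{keep}$ and $\mathsf{drop}$ move from cup $0$ to $\mathit{kept}$ and $\mathit{lost}$, respectively.
- $\mathsf{next}$ advances the stage. It sends $\mathit{reserve}$ to cup $h$, $\mathit{kept}$ to $\mathit{kept}$, and the other states of the stage to $\mathit{lost}$. In the last stage it instead sends $\mathit{kept}$ to $\mathit{yes}$ and the other states to $\mathit{no}$.

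Before hiding, every state has its own output. After hiding, the output is the stage number or the name of the sink.

*Finiteness.* A run leaves each cup at most once, so we may draw the outcomes of all pours in advance. They form a finite probability space $\Omega$. After any input word, the state is a function $\Omega\to Q$, and there are finitely many such functions. Until a sink is reached, the outputs are determined by the inputs and carry no information. Hence there are finitely many beliefs.

*Size.* A *route* consists of a stage and a descending sequence of cups from $h$ to $0$. We identify it with the event that the pours lead to the reserve in all earlier stages and then along this sequence. There are $(\ell-2)2^{h-1}$ routes, and they are mutually exclusive.

Let $E_0$ be either $\mathsf{keep}$ or $\mathsf{drop}$, chosen separately at each occurrence, and put

$$E_i=\mathsf{pour}_i\,E_0E_1\cdots E_{i-1}.$$

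Play $E_h\,\mathsf{next}$ in every stage. By induction, each $E_i$ starts when the cups below $i$ have probability zero, and ends when cups $0,\dots,i$ have probability zero. Thus the occurrences of $E_0$ correspond bijectively to the routes. At each occurrence, the state is cup $0$ exactly on the corresponding route.

We can therefore keep any chosen set of routes. Just before the final $\mathsf{next}$, the residual assigns to $\mathit{yes}$ the total probability of that set.

Different sets give different polynomial functions of the transition probabilities. To see this, make one route in their symmetric difference certain: the two totals are then $0$ and $1$. Outside a null set of probabilities, all $2^{(\ell-2)2^{h-1}}$ totals are therefore distinct. Lemma 3.3 gives the bound. ∎

This construction needs high precision. If it has $n$ states and its probabilities are multiples of $2^{-b}$, then all belief entries are multiples of $2^{-bn}$. Its size is then only $2^{O(bn^2)}$. The next construction avoids this limit by division.

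### 4.3 Detail of the lower bound with fair coins

#### 4.3.1 A tape of linear registers

Fix $h\ge1$ and put $R=3h+2$. We use seven tracks of registers, each indexed by $i\in\{-R,\dots,R\}$. Indices are relative to a head at position $0$.

The *working tracks* are $p$, which holds pebbles, and $s$, which holds sums. The *division tracks* are $P,P',S,S'$ and $d$. Initially $p_0=1$ and all other registers are zero.

There are seven instructions, listed below. Assignments are simultaneous, registers outside the tape read as zero, and **every register that is not assigned becomes zero**.

| Instruction | Assignments |
|---|---|
| $\mathsf{left}$ | $p_i\gets p_{i-1}$; $s_i\gets s_{i-1}$ |
| $\mathsf{right}$ | $p_i\gets p_{i+1}$; $s_i\gets s_{i+1}$ |
| $\mathsf{split}$ | $p_{-1},p_{-2}\gets p_0$; $p_i\gets p_i$ for $i>0$; $s_i\gets s_i$ |
| $\mathsf{open}$ | $P_i,P'_i\gets p_i$ for $i\ne0$; $S_i,S'_i\gets s_i$; $d_0\gets p_0$ |
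| digit $\beta\in\{0,1\}$ | $P_i\gets P_{i-1}$; $P'_i\gets2P'_{i-1}+\beta P_{i-1}$; $S_i\gets S_{i-1}$; $S'_i\gets2S'_{i-1}+\beta S_{i-1}$; $d_i\gets d_{i-1}$ |
| $\mathsf{close}$ | $p_i\gets P'_i$; $s_i\gets S'_i+d_i$ |

An instruction $\gamma$ multiplies the row vector of registers by a nonnegative integer matrix $A_\gamma$. Every row sum of $A_\gamma$ is at most $2$. Let $x_w$ be the vector after the instruction word $w$.

A *division* is a word $\mathsf{open}\,\beta_1\cdots\beta_j\,\mathsf{close}$. Let $c$ be the integer with binary expansion $1\beta_1\cdots\beta_j$. Just before $\mathsf{close}$ we have $P'=cP$ and $S'=cS$, while $d$ has only been shifted. Up to the common factor $c$, the division therefore performs the *deposit*

$$s_0\gets s_0+p_0/c,\qquad p_0\gets0,\tag{1}$$

leaving the other working registers unchanged, and then moves the head $j$ cells to the left.

Moving the head serves as a counter for the digits. After more than $2R$ digits, everything has left the tape and the vector is zero. All cells share this counter, which is why linearly many registers suffice.

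#### 4.3.2 Finiteness

**Lemma 4.4.** *Up to multiplication by positive scalars, there are finitely many nonzero vectors $x_w$.*

*Proof.* Call $\mathsf{left}$, $\mathsf{right}$, $\mathsf{split}$ and the divisions with at most $2R$ digits *moves*. The first four instructions read only working tracks, and the others read only division tracks. Hence, if $x_w\ne0$, then $w$ is a sequence of moves, possibly followed by $\mathsf{open}$ and at most $2R$ digits. There are finitely many such endings, so it suffices to consider sequences of moves.

Discard the common factor after each division. Then all entries of $p$ stay in $\{0,1\}$. Put

$$N=2^{2R+1},\qquad \Phi_i=\sum_{j=i}^{R}2^{j-i}p_j<N.$$

We show by induction that each $s_i$ is a sum of $t_i$ fractions $1/c$ with integers $1\le c<N$, where

$$t_i+\Phi_i<N.\tag{2}$$

Initially every $t_i$ is zero.

- A head movement shifts the sums and the pebbles together, and may discard some of them. For a surviving cell, $t$ is unchanged and $\Phi$ does not increase. A cell that enters the tape has $t=0$, so it satisfies (2).
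- A split changes no sum, and no $\Phi_i$ with $i>0$. For $i\le0$, it removes at least $2^{-i}p_0$ from $\Phi_i$ and adds at most $(2^{-i-1}+2^{-i-2})p_0$.
- A deposit with $p_0=0$ changes nothing. With $p_0=1$, it raises $t_0$ by one and lowers $\Phi_0$ by one, and no $\Phi_i$ increases. Its denominator is less than $N$.

Thus every $s_i$ is a sum of fewer than $N$ fractions from a fixed finite set. ∎

#### 4.3.3 Writing doubly exponentially many sums

Let $\mathrm{pr}_j$ be the $j$th prime. For $J\subseteq\{1,\dots,F_h\}$, define

$$\mathrm{val}(J)=F_h-|J|+\sum_{j\in J}\frac1{\mathrm{pr}_j}.$$

These numbers are positive. They are also distinct, because the reduced denominator of $\mathrm{val}(J)$ is $\prod_{j\in J}\mathrm{pr}_j$.

**Lemma 4.5.** *There are instruction words $u_J$ and $v_J$ with the following property. For all $J$ and $J'$, a positive multiple of $x_{u_Jv_{J'}}$ satisfies*

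$$s_{-1}=\mathrm{val}(J),\qquad s_0=\mathrm{val}(J'),$$

*and its other registers do not depend on $J$ or $J'$.*

*Proof.* We first ignore the ends of the tape. We define a routine $G_i$, to be started with a pebble under the head. It makes $F_i$ deposits, with freely chosen denominators, in the cell $i$ places to the left of the head. It restores the head position, preserves all pebbles strictly to its right, and changes no other sum.

Let $G_0$ be a division followed by one $\mathsf{right}$ for each of its digits. Put

$$G_1=\mathsf{split}\ \mathsf{left}\ G_0\ \mathsf{right},$$

$$G_i=\mathsf{split}\ \mathsf{left}^2\ G_{i-2}\ \mathsf{right}\ G_{i-1}\ \mathsf{right}\qquad(i\ge2).$$

The stated properties follow by induction. In particular, the call to $G_{i-2}$ preserves the pebble needed by $G_{i-1}$, and both calls deposit in the same cell. The resulting pebble positions do not depend on the denominators.

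Let $G_h(J)$ use the denominator $\mathrm{pr}_j$ at its $j$th deposit if $j\in J$, and the denominator $1$ otherwise. It deposits a total of $\mathrm{val}(J)$. Define

$$u_J=\mathsf{split}\ \mathsf{left}^2\ G_h(J),\qquad v_{J'}=\mathsf{right}\ G_h(J')\ \mathsf{left}^h.$$

Number the cells by their initial positions. The word $u_J$ writes $\mathrm{val}(J)$ in cell $-h-2$ and preserves the pebble in cell $-1$. The word $v_{J'}$ uses that pebble to write $\mathrm{val}(J')$ in cell $-h-1$, and ends with the head on that cell.

It remains to check that nothing leaves the tape. The standard bound $\mathrm{pr}_j\le j^2$ for $j\ge2$ shows that every denominator is at most $4^h$. Each division thus has at most $2h$ digits. All nonzero data lie in cells $-h-3,\dots,0$, and the head stays in cells $-3h-2,\dots,0$. Their relative positions therefore lie in $[-R,R]$. ∎

#### 4.3.4 Construction of the MDP

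*Proof of Theorem 4.1.* Encode the seven instructions and one further symbol $\mathsf{ask}$ by the eight strings of three bits. The inputs are $0$ and $1$. The propositions are $\mathit{bit}$, $\mathit{coin}$, $\mathit{stop}$ and $\mathit{bad}$.

For each register $z$ there are 16 states:

- $\langle z,\kappa\rangle$ for $\kappa\in\{0,1\}$, labeled $\{\mathit{coin}\}$ if $\kappa=1$ and $\emptyset$ otherwise;
- $(z,y)$ for a bit string $y$ of length $1$, $2$ or $3$, labeled $\{\mathit{bit}\}$ if $y$ ends in $1$ and $\emptyset$ otherwise.

There are also two sinks, labeled $\{\mathit{stop}\}$ and $\{\mathit{bad}\}$. The total is $16\cdot7(2R+1)+2=672h+562$. The initial state is $\langle p_0,0\rangle$.

From $\langle z,\kappa\rangle$, the MDP tosses three fair coins, one per step, and records them in $y$. The fourth step depends on what $y$ encodes.

- Suppose that $y$ encodes an instruction $\gamma$. List each register $z'$ exactly $A_\gamma(z,z')$ times; the list has at most two entries. Toss a fair coin $\kappa'\in\{0,1\}$. If entry $\kappa'+1$ exists and is $z'$, move to $\langle z',\kappa'\rangle$. Otherwise move to $\mathit{stop}$.
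- Suppose that $y$ encodes $\mathsf{ask}$. On input $a$, move to $\mathit{bad}$ if $z=s_{-a}$, and to $\mathit{stop}$ otherwise.

Inputs have no other effect. Distinct successors always have distinct labels, so the MDP is deterministic. Let $\mathcal M_h$ result from hiding $\mathit{coin}$.

*Finiteness.* Until a sink is reached, the visible trace spells a word $w$ of completed instructions and the bits $y$ of the next symbol. The joint probability of this trace and the register $z$ is

$$16^{-|w|}\,2^{-|y|}\,x_w(z).\tag{3}$$

The states $\langle z,0\rangle$ and $\langle z,1\rangle$ have the same transitions. The residual therefore depends only on $y$ and on $x_w$ up to scaling. By Lemmas 4.4 and 3.3, $\mathcal M_h$ is determinizable.

*Size.* Supply input $1$ throughout, and consider the trace spelling $u_J$. Condition further on seeing $v_\emptyset\,\mathsf{ask}$. By Lemma 4.5 and (3), this event has positive probability, and the next output is $\mathit{bad}$ with conditional probability

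$$\frac{\mathrm{val}(J)}{\mathrm{val}(J)+C}.$$

Here $C>0$ is the sum of the other registers and does not depend on $J$. Hence the $2^{F_h}$ traces spelling the words $u_J$ have distinct residuals.

*Memory.* For a deterministic strategy, let $a(w)$ be its input after $w\,\mathsf{ask}$. By (3), it violates the formula with probability

$$\frac18\sum_w16^{-|w|}\,x_w(s_{-a(w)}).$$

The choices $a(w)$ can be made independently. An optimal strategy must therefore minimize every term.

Suppose that three sets with $\mathrm{val}(J_1)<\mathrm{val}(J_2)<\mathrm{val}(J_3)$ lead to the same memory state after $u_{J_1}$, $u_{J_2}$ and $u_{J_3}$. The strategy then answers identically after $u_{J_1}v_{J_2}\mathsf{ask}$ and $u_{J_3}v_{J_2}\mathsf{ask}$. By Lemma 4.5, optimality requires input $1$ in the first case and input $0$ in the second. Thus each memory state serves at most two sets, and at least $2^{F_h-1}$ memory states are needed. ∎

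### 4.4 The upper bound

#### 4.4.1 Outline of the proof

Let $\mathcal M$ be as in Theorem 4.3. Fix an output $o$ with $X_o\ne\emptyset$, and write $X=X_o$. Let $V$ be the real span of $X$. It is contained in the span of the functions $f_q$ with $L(q)=o$, so its dimension $\delta$ is at most $k$.

A *loop* is an input/output word that is empty or ends in $o$. A loop $u$ acts linearly on $V$ by

$$(f\cdot u)(w)=f(uw).$$

Its *rank* is $\dim(V\cdot u)$. It also induces a map $[u]$ on the finite set $X\cup\{0\}$. This map sends $f$ to $(f\cdot u)/f(u)$ if $f(u)>0$, and to $0$ otherwise. Concatenation of loops corresponds to composition of these maps.

We first bound the permutation groups induced by loops. We then show that some loops can be deleted from every long sequence without changing the induced map. This bounds the number of occurrences of $o$ in a shortest trace.

#### 4.4.2 Permutations of residuals

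**Lemma 4.6.** *For every subspace $U\subseteq V$, the loops $u$ with $U\cdot u=U$ induce at most $k!$ permutations of $X\cap U$.*

*Proof.* Such a loop is injective on $U$. Since distinct residuals are not proportional, it induces a permutation $\pi_u$ of $X\cap U$.

Let $B_u$ be the matrix indexed by the states labeled $o$, whose $(q,q')$ entry is the probability of producing the outputs of $u$ from $q$ and ending in $q'$. Let $\overline B_u$ be the Boolean matrix of its positive entries.

*Step 1: if $\overline B_u$ is idempotent, then $\pi_u$ is the identity.* An idempotent Boolean relation is transitive. Every strongly connected diagonal block of $B_u$ is therefore either strictly positive or a single zero.

For nonnegative vectors $x$ and $y$, consider the series $\sum_j(xB_u^jy)t^j$. Group paths by the transitions they take between blocks. This writes the series as a finite positive combination of products of powers of $t$ and entries of $(I-tB)^{-1}$, where $B$ ranges over the positive blocks.

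By Perron's theorem, each such entry has a unique pole of least modulus. That pole is a positive real number, and the entry tends to $+\infty$ as $t$ increases to it. The whole series is therefore a polynomial or has a unique pole of least modulus, which is positive. It follows that $xB_u^jy$ is eventually zero or is asymptotic to $Cj^e\rho^j$, for some $C,\rho>0$ and an integer $e\ge0$.

For $f\in X\cap U$ and any word $w$,

$$(\pi_u^jf)(w)=\frac{f(u^jw)}{f(u^j)}.$$

Both the numerator and the denominator have the form $xB_u^jy$, where $x$ is a belief for $f$. The denominator is positive and the ratio is at most $1$, so the ratio converges. It is also periodic in $j$, hence constant. Thus $\pi_uf=f$.

*Step 2: reduction to Boolean matrices.* The pairs $(\overline B_u,\pi_u)$ form a finite monoid $H$. Choose an idempotent $e$ in its minimal ideal. Then $eHe$ is a group. The second component of $e$ is the identity, so $eHe$ projects onto the set of all $\pi_u$.

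By Step 1, the projection of $eHe$ to its first component has trivial kernel. Thus $eHe$ is isomorphic to a group of Boolean matrices of dimension at most $k$.

*Step 3: such a group has order at most $k!$.* We recall the classical argument. Let $E$ be the identity of the group. Right multiplication acts by union-preserving bijections on the family of unions of rows of $E$.

The group therefore permutes the nonempty members of this family that are not unions of smaller members. Each of these is a row of $E$, so there are at most $k$, and they generate the family. A group element $B$ that fixes all of them fixes every row of $E$, so $B=EB=E$. The action is thus faithful. ∎

#### 4.4.3 Deleting loops

Call a sequence of nonempty loops *reduced* if no proper subsequence induces the same map on $X\cup\{0\}$. Every consecutive part of a reduced sequence is reduced. The rank of a sequence is the rank of its concatenation.

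**Lemma 4.7.** *A reduced sequence of positive rank has fewer than $(4^kk!)^k$ loops.*

*Proof.* For $1\le r\le\delta$, let $T_r$ be the supremum of the lengths of reduced sequences of rank at least $r$. Put $T_{\delta+1}=0$. It suffices to show

$$T_r+1\le4^kk!\,(T_{r+1}+1).\tag{4}$$

Take a reduced sequence of rank exactly $r$. Repeatedly cut off the shortest nonempty prefix of rank at most $r$. This gives *blocks* $b_1,\dots,b_K$ and a remainder. Each block has rank exactly $r$, since it is part of a sequence of rank $r$. The remainder, and each block without its last loop, is empty or has rank greater than $r$. The length of the sequence is thus less than $(K+1)(T_{r+1}+1)$.

We now bound $K$. Put $U_i=V\cdot b_i$. The rank of $b_ib_{i+1}$ is $r$, so $U_i\cdot b_{i+1}=U_{i+1}$.

Loops act on the exterior power $\bigwedge^rV$, whose dimension is $D=\binom\delta r\le2^{k-1}$. Let $\omega_i$ span $\bigwedge^rU_i$. Since $b_i$ has image $U_i$, there is a linear functional $\varphi_i$ with

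$$\omega\cdot b_i=\varphi_i(\omega)\,\omega_i.$$

If $\omega$ represents an $r$-dimensional subspace $U$, then $\varphi_i(\omega)\ne0$ exactly when $U\cdot b_i=U_i$. In particular, $\varphi_{i+1}(\omega_i)\ne0$.

*Returning.* Let $W_i$ be the span of all $\omega_i\cdot u$, where $u$ is a loop. Then $W_1\supseteq\dots\supseteq W_K\ne0$, so this chain takes at most $D$ values.

Suppose that $i<j$ and $W_i=W_j$. Since $\varphi_{i+1}(\omega_i)\ne0$, the functional $\varphi_{i+1}$ does not vanish on $W_j$. Hence some loop $u$ satisfies

$$U_j\cdot ub_{i+1}=U_{i+1}.\tag{5}$$

*Skipping.* Call $b_{a+1}\cdots b_{a+D+1}$, with $a\ge1$, a *window*. The vectors $\omega_a,\dots,\omega_{a+D}$ are linearly dependent. The matrix

$$\bigl(\varphi_{t'+1}(\omega_t)\bigr)_{a\le t,t'\le a+D}$$

is therefore singular. Its diagonal is nonzero, so it is not triangular. In particular, $\varphi_{t'+1}(\omega_t)\ne0$ for some $t<t'$. Deleting $b_{t+1}\cdots b_{t'}$ gives a strictly shorter window that still maps $U_a$ onto $U_{a+D+1}$.

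*Combining the two.* Put $g=k!$ and suppose that $K>D(g(D+1)+1)$. Then there are indices $i$ and $j=i+1+g(D+1)$ with $W_i=W_j$. Choose $u$ as in (5).

Divide $b_{i+2}\cdots b_j$ into $g$ windows $y_1,\dots,y_g$, and let $y'_1,\dots,y'_g$ be their shortened versions. Each of the $g+1$ loops

$$y_1\cdots y_e\;y'_{e+1}\cdots y'_g\;ub_{i+1},\qquad0\le e\le g,$$

maps $U_{i+1}$ onto itself. By Lemma 4.6, two of them, with indices $e<e'$, induce the same permutation of $X\cap U_{i+1}$.

After their first $e'$ windows, these two loops have reached the same subspace, and their common remaining suffix is injective on it. We may cancel that suffix. Thus

$$y_1\cdots y_e\,y'_{e+1}\cdots y'_{e'}\qquad\text{and}\qquad y_1\cdots y_{e'}$$

induce the same map on $X\cap U_{i+1}$. The prefix $b_1\cdots b_{i+1}$ sends $X$ into $(X\cap U_{i+1})\cup\{0\}$. We can therefore replace the second word by the first in the original sequence without changing its induced map. This contradicts reducedness.

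Hence $K+1\le gD^2+gD+D+1\le4gD^2\le4^kk!$, which proves (4). ∎

*Proof of Theorem 4.3.* Take a shortest trace of positive probability that reaches a given state of the minimal deterministic MDP. For an output $o$ in this trace, the parts between consecutive occurrences of $o$ form a sequence of loops of positive rank.

This sequence is reduced. Otherwise, deleting some of its loops would give a shorter trace of positive probability with the same last output and residual. By Lemma 4.7, each output occurs at most $T$ times, so the trace has fewer than $\ell T$ steps.

Put $m=\ell|\Sigma^{\rm in}|$. The first output is fixed, so for $m\ge2$ there are at most $\sum_{j<\ell T}m^j\le m^{\ell T}$ such traces. For $m=1$ the size is $1$. ∎

## 5 Consequences

### 5.1 Probabilistic black-box checking

The behavior of $\mathcal M_h$ is that of a finite deterministic MDP, so it meets the assumption of ProbBBC. With $\mathit{coin}$ visible, an exact hypothesis needs $O(h)$ states. With $\mathit{coin}$ hidden, it needs $2^{2^{\Omega(h)}}$ states.

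Learning only what the specification requires does not avoid this. A deterministic memoryless strategy for a hypothesis, run on the system by tracking the hypothesis state, is a finite-memory strategy. By Theorem 4.1(2), it can be optimal for $\Box\neg\mathit{bad}$ only if the hypothesis is doubly exponentially large.

Theorems 4.2 and 4.3 identify the parameter responsible. For fixed $k\ge5$ and $k-1$ inputs, the logarithm of the worst-case size lies between $\Omega(\ell)$ and $O(\ell\log\ell)$. The second exponential comes from the number of states that share an output.

These statements concern exact equivalence and exact optimality. Many residuals of $\mathcal M_h$ are extremely close, and the traces used in the proof are very unlikely. The lower bounds do not exclude small approximate models or small near-optimal strategies.

### 5.2 Weighted automata and hidden Markov chains

**Corollary 5.1.** *For every $h\ge1$ there is a weighted automaton with $42h+35$ states, seven letters and weights in $\{0,1,2\}$ that is determinizable over $\mathbb Q$, and for which every equivalent deterministic weighted automaton has at least $2^{F_h}$ states.*

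*Proof.* Use the matrices $A_\gamma$ of Section 4.3.1 and the series $f(w)=x_w(s_0)$. By Lemma 4.4, one representative of each reachable ray gives the states of a finite deterministic weighted automaton for $f$.

Two words that reach the same state of a deterministic weighted automaton have proportional continuations. Lemma 4.5 gives

$$\frac{f(u_Jv_\emptyset\,\mathsf{left})}{f(u_Jv_\emptyset)}=\frac{\mathrm{val}(J)}{F_h}.$$

The words $u_J$ therefore reach distinct states. ∎

The *causal states* of a stationary process are the distinct conditional distributions of its future given its past [5].

**Corollary 5.2.** *There are irreducible Markov chains with $O(h)$ states and transition probabilities in $\{0,\frac12,1\}$, labeled over a fixed alphabet, whose stationary output processes have finitely many, but at least $2^{F_h}$, causal states.*

*Proof.* Fix the input of $\mathcal M_h$ to $1$, let both sinks move to the initial state, and keep only the reachable states. Every round can produce $\mathsf{ask}$, so the chain is irreducible.

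Almost every past contains $\mathit{stop}$ or $\mathit{bad}$, after which the process restarts. The causal states are therefore the residuals of finite traces, and each has positive stationary probability. The finiteness and size arguments of Section 4.3.4 apply unchanged. ∎

## 6 Conclusions and future work

Hiding outputs can shrink the model that probabilistic black-box checking has to learn, but hiding a single proposition can also enlarge it doubly exponentially. When the model stays finite, doubly exponential growth is the worst possible, for any real transition probabilities.

We have not determined the top exponent, which lies between $\Omega(k)$ and $O(k^2\log k)$. Another question is how to choose, from test data, a set of outputs whose hiding keeps the deterministic model small.
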